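# Relaxation Beyond the Kesten–McKay Edge in Optimally Wired Irregular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an unbiased random walk can relax on a large network whose degrees are prescribed but whose wiring is free. For regular graphs of degree $c$, the edge $2\sqrt{c-1}/c$ of the Kesten–McKay law cannot be beaten asymptotically. We prove that it can be beaten for every other distribution of positive degrees with finite mean $c>2$. Any degree sequence converging to such a distribution, together with its mean, is eventually realized by a simple graph whose non-trivial eigenvalues are all smaller in modulus than this edge by a fixed amount. Leaves and heavy tails are allowed. For a bounded number of equally populated classes of large, comparable, even degrees, the optimal gain is $2(\langle 1/k\rangle-1/c)+O(c^{-3/2})$.

---

Sampling, search and the spreading of information in a network are all limited by the time a random walk needs to forget where it started [1, 2]. Often the number of links at each node is dictated by the application, while the choice of partners is open to design.

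Kühn [3] computed the relaxation spectrum of randomly wired networks with a given degree distribution. He noted that the Kesten–McKay law, evaluated at the mean degree, accurately describes Erdős–Rényi graphs of large mean degree, and he found a Lifshitz-type tail of slow localized modes at small mean degree. Here we ask whether such slow modes are forced by the degrees, and for which degree distributions the Kesten–McKay edge limits what rewiring can achieve.

For a simple graph with connectivity matrix $(c_{ij})$ and degrees $k_1,\dots,k_N\ge1$, the walk has transition matrix $W_{ij}=c_{ij}/k_j$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$. Its longest relaxation time is $-1/\ln\lambda_*$, where
$$\lambda_*=\max(|\lambda_2|,|\lambda_N|),$$
so both ends of the spectrum matter. The Kesten–McKay edge
$$\lambda_{\rm KM}(d)=2\sqrt{d-1}/d$$
is strictly decreasing in the real variable $d\ge2$. We say that degree sequences with even sum *converge to* $p$ if their empirical distributions tend to $p$ and their means tend to $c=\sum_k kp(k)<\infty$. This implies
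$$\lim_{D\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i:\,k_i>D}k_i=0. \tag{1}$$

For $c$-regular graphs, the Alon–Boppana bound gives $\lambda_*\ge\lambda_{\rm KM}(c)-o(1)$ [4], and this is attained [5–7]. For irregular graphs, random lifts attain the spectral radius of a given covering tree in their new eigenvalues [8], and uniformly random wirings are studied in [9]. The closest earlier result is due to Young [10], who exhibited a particular irregular family whose $\lambda_2$ stays below $\lambda_{\rm KM}(c)$. Related lower bounds are given in [10, 11]. We show that this happens for every irregular distribution with $2<c<\infty$, and at both ends of the spectrum.

**Theorem 1.** *Let $p$ be a distribution on $\{1,2,\dots\}$ with mean $2<c<\infty$ that is not a point mass. There is a $d>c$ such that any degree sequences converging to $p$ are realized, for all large $N$, by simple graphs with*
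$$\lambda_*\le\lambda_{\rm KM}(d)<\lambda_{\rm KM}(c).$$
*One may take any $d>c$ for which there are finitely many numbers $q_{kk'}>0$, indexed by degrees $k<d<k'$, with $\sum_{k'}q_{kk'}\le p(k)$, $\sum_kq_{kk'}\le p(k')$ and*
$$d-c<2(d-2)\sum_{k,k'}\frac{q_{kk'}\,\eta_{kk'}}{d-1+\eta_{kk'}},\qquad \eta_{kk'}=\Big(\frac dk-1\Big)\Big(1-\frac d{k'}\Big). \tag{2}$$

By the Alon–Boppana bound, point masses must be excluded. Any other $p$ charges some $k<c<k'$, so (2) holds for $d$ slightly above $c$.

We build the graph in three stages. A seed forest creates a margin, a random process adds almost all edges while preserving part of it, and an explicit rule adds the rest. The use of a resolvent trace as a barrier comes from Batson, Spielman and Srivastava [12]. The weighting of edges by a determinant ratio was suggested by the expected characteristic polynomials of [13].

Since (2) is strict, we may increase $d$ and decrease the $q_{kk'}$ slightly. It therefore suffices to reach $\lambda_*\le\lambda_{\rm KM}(d)+2\gamma$ for each $\gamma\in(0,\frac12)$, assuming strict inequality in the constraints on $q$. Put
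$$\omega=\frac1{\sqrt{d-1}},\quad \kappa=\frac1{1-\omega^2},\quad f=\omega\kappa,\quad z_0=\lambda_{\rm KM}(d)=\omega+\frac1{fd}.$$
Then $f<\kappa$ and $\omega+1/f=1/\omega$, so that
$$\pm2u_au_b-\omega(u_a^2+u_b^2)\le u_b^2/f. \tag{3}$$

We work with vectors $u=(u_a)$ indexed by half-edges. Let $\mathcal V$ be the subspace of vectors that are constant on the half-edges of each vertex, and put $\mathcal V^-=\mathcal V$ and $\mathcal V^+=\mathcal V\cap\mathbf 1^\perp$. For a partial pairing of the half-edges, let $J_{ab}=1$ if $a$ and $b$ are paired, and $J_{ab}=0$ otherwise. Let $P$ be the coordinate projection on the $m$ *free* (unpaired) half-edges. The distance between two half-edges is the graph distance between their vertices.

For a complete pairing, the compression of $J$ to $\mathcal V$ is the symmetrized transition matrix $c_{ij}/\sqrt{k_ik_j}$. Thus $\lambda_*\le z$ follows from
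$$\sigma\,(u,Ju)\le z|u|^2\qquad(u\in\mathcal V^\sigma,\ \sigma=\pm). \tag{4}$$

For a partial pairing, each free half-edge is given the self-energy $\omega$, which is formally that of a branch of the $d$-regular tree at its band edge. Let $L^\sigma$ be the compression of $z-\sigma J-\omega P$ to $\mathcal V$. To separate off the stationary mode, put
$$Q^-=P,\qquad Q^+=P-\tfrac1mP\mathbf 1\mathbf 1^TP.$$
Let $H^-=L^-$, and let $H^+$ be the compression to $\mathcal V^+$ of
$$z-J-\omega P-(1-\omega)(P-Q^+). \tag{5}$$
The last term has rank one, and it makes $\mathbf 1$ an eigenvector of (5) with eigenvalue $z-1$. We shall always have $0<z<2$, so all these spectra lie in $[-1,3]$. Inverses and polynomials of compressed operators are extended by zero.

We keep both $H^\sigma$ positive definite, and define
$$G^\sigma=(H^\sigma)^{-1},\qquad F^\sigma=Q^\sigma G^\sigma Q^\sigma,\qquad \phi=\frac{\operatorname{tr}F^++\operatorname{tr}F^-}{2m}.$$
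With $n_a=\sum_\sigma|G^\sigma Q^\sigma e_a|^2$, we have
$$\sum_{\sigma,b}(F^\sigma_{ab})^2\le n_a,\qquad -\partial_z\phi=\frac1{2m}\sum_an_a. \tag{6}$$
The margin to be preserved is $f-\phi$.

The *first stage* takes place at $z=z_0$. For each $(k,k')$, join $\lfloor q_{kk'}N\rfloor$ vertices of degree $k$ to as many of degree $k'$, all these edges being disjoint. An untouched vertex of degree $k$ contributes $f(d-k)$ to $\operatorname{tr}P(L^\sigma)^{-1}P-fm$. On a joined pair, the quadratic form of $L^\sigma$ in the two vertex values has diagonal entries $\omega+k/(fd)$ and $\omega+k'/(fd)$, and off-diagonal entry $-\sigma$. Inverting this matrix, the pair contributes
$$f\Big[(d-k)+(d-k')-\frac{2(d-2)\eta_{kk'}}{d-1+\eta_{kk'}}\Big].$$
By (2), there is an $\varepsilon>0$, depending only on $p,d,q$, such that $\operatorname{tr}P(L^\sigma)^{-1}P\le(f-3\varepsilon)m$ for large $N$.

Fix a polynomial $\chi_0$, of degree $R\ge1$, with
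$$|\chi_0(x)-1/x|\le\varepsilon/10\quad\text{on }[\gamma,3]. \tag{7}$$
A positive fraction of all vertices are still untouched and have some fixed degree $k_0>d$. Use them to surround each vertex of degree greater than $D$ by its own complete tree of depth $R+1$, where $D$ exceeds all the $k'$ and $k_0$. By (1), this involves an arbitrarily small fraction of the half-edges if $D$ is large. From now on, every vertex within distance $R$ of a free half-edge has degree at most $D$.

Apply (3) to each edge of the resulting forest, taking $b$ at the end of degree $k'$ in a pair and at the child in a tree. Each vertex is charged at most once, and only if its degree exceeds $d$. Hence
$$L^\sigma\ge\frac1f\Big(\frac1d-\frac1{\lfloor d\rfloor+1}\Big)>0.$$
By interlacing, the compression of (5) to $\mathcal V$ has at most one eigenvalue below this bound. That eigenvalue is $z_0-1<0$, so $H^+$ obeys the same bound. Moreover $F^+-P(L^+)^{-1}P$ has bounded rank and norm. We can therefore fix $D$ so that, for large $N$, the seed has $m_0\ge N$ free half-edges and
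$$\phi\le f-2\varepsilon. \tag{8}$$

The *second stage* depends on one more large constant $B$. Below, $C$ denotes constants independent of $B$ and $N$. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $B$, uniformly over the states of the process. Put $\delta=e^{-\sqrt B}$, and choose a polynomial $\chi_1$ with
$$|\chi_1(x)-1/x|\le\frac{\varepsilon}{2B^2x^2}\quad\text{on }(0,3]. \tag{9}$$
It is obtained by uniformly approximating $1/x$ truncated at a sufficiently high level. Let $\ell$ be the larger of the degrees of $\chi_0$ and $\chi_1$.

Each step begins by raising $z$, if necessary, until $-\partial_z\phi\le A:=f/\gamma$. This does not increase
$$\Psi=\phi+A(z-z_0)\ge0.$$
The process *fails*, and stops, if $\Psi>f-\varepsilon$, or if more than $\sqrt N$ cycles of length at most $\ell$ avoid the vertices of degree greater than $\ln N$. Otherwise it *finishes* if $m\le\delta m_0$, and adds a random edge if $m>\delta m_0$. In a state that has not failed,
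$$\phi\le f-\varepsilon,\qquad z\le z_0+\gamma,\qquad\sum_an_a\le2Am. \tag{10}$$

In such a state the two signs $\sigma$ look alike from most half-edges. By (1), setting the entries of $J$ to zero on $o(N)$ edges destroys all cycles of length at most $\ell$. This changes $\chi_j(L^\sigma)$ by a matrix of bounded norm and rank $o(N)$, hence of trace norm $o(N)$. Afterwards every closed walk of length at most $\ell$ crosses an even number of edges. Thus
$$\sum_a|\chi_j(L^+)_{aa}-\chi_j(L^-)_{aa}|=o(N),\qquad j=0,1. \tag{11}$$
The same holds for $Q^\sigma\chi_1(H^\sigma)Q^\sigma$, which differs from $P\chi_1(L^\sigma)P$ by a matrix of bounded rank and norm.

Call a free half-edge *good* if $n_a\le B^2$ and $|F^+_{aa}-F^-_{aa}|\le\varepsilon$, and *bad* otherwise. If $n_a\le B^2$, then by (9) replacing $G^\sigma$ with $\chi_1(H^\sigma)$ changes the two entries $F^\sigma_{aa}$ by at most $\varepsilon/2$ in total. So (10) and (11) show that the fraction $\beta$ of bad half-edges satisfies
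$$\beta\le2A/B^2+o(1).$$

Let $\mathcal G$ be the good set, let $\phi_a=(F^+_{aa}+F^-_{aa})/2$, and let $\bar\phi$ be the mean of $\phi_a$ over $\mathcal G$. By (6) and Cauchy–Schwarz, the bad half-edges have $\sum\phi_a\le m\sqrt{2A\beta}$. Hence $|\bar\phi-\phi|\le C/B\le\varepsilon/4$. For $a\in\mathcal G$, put $x_a=\phi_a-\bar\phi$ and $\xi^\sigma_a=F^\sigma_{aa}-f$. Then
$$\sum_{a\in\mathcal G}x_a=0,\qquad -f\le\xi_a^\sigma\le x_a-\varepsilon/4,\qquad x_a\le B. \tag{12}$$
Call $b\in\mathcal G$ *safe* if $x_b\le\varepsilon/8$. By (12), at least $m/C$ half-edges are safe, and they satisfy $F^\sigma_{bb}\le f-\varepsilon/8$.

The new edge $(a,b)$ is chosen as follows.

- With probability $2\beta$, take a uniform bad $a$, and a uniform safe $b$ at distance at least 2 from it.
- Otherwise, take $(a,b)\in\mathcal G^2$ with probability proportional to
$$w_{ab}=(\kappa^2-x_ax_b)_+,$$
excluding pairs at distance at most 1 and pairs with $\max_\sigma|F^\sigma_{ab}|>m^{-1/4}$.

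The graph remains simple. By (6), each $a$ loses at most $C+B^2\sqrt m=o(m)$ partners through the exclusions.

Because $x_a\ge-f>-\kappa$, the weight $w_{ab}$ can vanish only if $x_a,x_b>0$. Write
$$w_{ab}=\kappa^2-x_ax_b+(x_ax_b-\kappa^2)_+,$$
and note that $\sum_a(x_a)_+\le f|\mathcal G|$. Summing over $\mathcal G$ without exclusions gives
$$\sum_bw_{ab}\ge\kappa^2|\mathcal G|,\qquad \sum_{a,b}w_{ab}\le\kappa^2(1+\omega^2)|\mathcal G|^2,\qquad \sum_{a,b}w_{ab}(x_a+x_b)\ge0. \tag{13}$$
Fix $\alpha$ with $\frac12<\alpha<1/(1+\omega^2)$, which is possible because $d>2$. Since $w_{ab}\le\kappa^2+fB$, for large $B$ and $N$ any free $a,b$ satisfy
$$\mathbb P(a\text{ is used})\ge\frac{2\alpha}m,\qquad \mathbb P(a\text{ is paired with }b)\le\frac{CB}{m^2} \tag{14}$$
at each step, conditionally on the past.

We now show that a step keeps $H^\pm$ positive definite and satisfies
$$\mathbb E\,\phi'\le\phi+\frac C{Bm}, \tag{15}$$
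where primes denote values just after the pairing. Fix $\sigma$, drop it from the notation, and let $V$ have columns $Qe_a$ and $Qe_b$. The range of $Q-Q'$ is spanned by these two vectors, and $Q-Q'\ge VV^T$. On $\mathcal V^\sigma$,
$$H'=H-V\Delta V^T,\qquad \Delta=\begin{pmatrix}-\omega&\sigma\\ \sigma&-\omega\end{pmatrix}+O(1/m).$$
The correction vanishes for $\sigma=-$, and equals $(1-\omega)/(m-2)$ in every entry for $\sigma=+$.

For an edge of the first kind, completing the square as in (3) gives $\Delta\le\operatorname{diag}(0,1/f+o(1))$. Since $F_{bb}\le f-\varepsilon/8$, the rank-one inversion formula yields $H'>0$ and $\operatorname{tr}F'\le\operatorname{tr}F+Cn_b$. By (10), the average of $n_b$ over the choice of $b$ is at most $C$.

For an edge of the second kind, $x_ax_b<\kappa^2$, so (12) gives
$$\kappa^2-\xi_a\xi_b\ge\min(\kappa^2-f^2,\varepsilon^2/16).$$
As $\Delta$ has one positive eigenvalue, $H'$ has at most one non-positive eigenvalue. But
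$$\det H'/\det H=(1-\omega^2)(\kappa^2-\xi_a\xi_b)+o(1)>0,$$
so $H'>0$. The Woodbury formula gives $G'=G+GVTV^TG$, where
$$T=(\Delta^{-1}-V^TGV)^{-1}=T(\xi)+o(1),$$
$$T(\xi)=\begin{pmatrix}-\xi_a&\sigma\kappa\\ \sigma\kappa&-\xi_b\end{pmatrix}^{-1}=\frac1{\kappa^2-\xi_a\xi_b}\begin{pmatrix}\xi_b&\sigma\kappa\\ \sigma\kappa&\xi_a\end{pmatrix}.$$
Along the segment from $\xi$ to $x$ the denominator stays positive, and the derivative of this matrix is $T\operatorname{diag}(x-\xi)\,T\ge0$. Hence $T(\xi)\le T(x)$.

Put $y_a=Fe_a-F_{aa}e_a$. The first column of $Q'GV$ is $Q'Fe_a$, which differs from $y_a$ in norm by at most $|F_{ab}|+2B/\sqrt{m-2}=o(1)$. The second column is likewise close to $y_b$. Therefore
$$\operatorname{tr}F'\le\operatorname{tr}F-F_{aa}-F_{bb}+\frac{\Gamma_{ab}}{w_{ab}}+o(1), \tag{16}$$
where
$$\Gamma_{ab}=x_b|y_a|^2+x_a|y_b|^2+2\sigma\kappa\,(y_a,y_b).$$

On averaging, the weight $w_{ab}$ cancels the denominator in (16). Restoring the excluded pairs then costs $o(1)$, as all terms are bounded in terms of $B$. A pair with $w_{ab}=0$ has $x_a,x_b>0$ and $x_ax_b\ge\kappa^2$, so $\Gamma_{ab}\ge0$ *for both signs*. This allows one rule to serve both ends of the spectrum. Using (12),
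$$\sum_{w_{ab}>0}\Gamma_{ab}\le\sum_{a,b\in\mathcal G}\Gamma_{ab}=2\sigma\kappa\Big|\sum_{a\in\mathcal G}y_a\Big|^2.$$
For $\sigma=-$ this is non-positive. For $\sigma=+$ we have $F\mathbf 1=0$, so the good columns of $F$ sum to minus the bad ones, and (6) and (10) give
$$\Big|\sum_{a\in\mathcal G}y_a\Big|\le m\sqrt{2A\beta}+\sqrt{2Am}.$$
By the first inequality in (13), the average of $\Gamma_{ab}/w_{ab}$ is thus at most $C\beta+o(1)$. By the third, the average of $\phi_a+\phi_b$ is at least $2\bar\phi-o(1)$. Averaging over $\sigma$ and over the two kinds of edge,
$$(m-2)\,\mathbb E\,\phi'\le m\phi-2\bar\phi+C\beta+o(1)\le(m-2)\phi+C/B,$$
which proves (15).

Summing (15) over the steps and using (8), the mean of $\Psi$ when the process stops is at most
$$f-2\varepsilon+C\ln(1/\delta)/B\le f-3\varepsilon/2$$
for large $B$. By Markov's inequality, failure through $\Psi$ has probability at most $1-\varepsilon/(2f)$.

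Failure through cycles has probability $o(1)$. Indeed, by (14), any $r$ prescribed pairs are all created with probability at most $(CB/(\delta N))^r$. After the vertices of degree greater than $\ln N$ are removed, each component of the seed is a tree with at most $C\ln N$ half-edges. There are thus at most $(CN\ln N)^r$ possible cycles with $r$ new edges, and the mean number of relevant cycles is $O((\ln N)^\ell)$.

We also need the leftover half-edges to be well separated. Call one *crowded* if another free half-edge lies within distance $R$ of it when the process finishes. A shortest path between the two uses $r\le R$ new edges. It is specified by $r+1$ ordered pairs of initially free half-edges at seed distance at most $R$, so there are at most $(CN)^{r+1}$ possibilities.

Fix such a path, and the values $m_1,\dots,m_r$ of $m$ at which its new edges are created. By (14) and inclusion–exclusion, any other step avoids $h\le2R+2$ given free half-edges with probability at most $1-2\alpha h/m+CB/m^2$. The probability that the path is created at these times, and that its two ends are free at the finish, is therefore at most
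$$(1+o(1))\,\delta^{2\alpha}\prod_{i=1}^r\frac{CB}{m_i^2}\Big(\frac{m_i}{m_0}\Big)^{2\alpha}.$$
As $2\alpha>1$, the sum over each $m_i$ gives a factor of at most $CB/N$. The mean fraction of crowded half-edges is thus at most $CB^R\delta^{2\alpha-1}$, which tends to zero as $B\to\infty$. For large $B$, and then large $N$, some run therefore finishes without failure and with at most $\varepsilon m/(4f)$ crowded half-edges.

The *third stage* starts from such a run. Raise $z$ by $\gamma$, which does not increase $\phi$ and leaves the argument for (11) intact. The compression $\tilde L^\sigma$ of $L^\sigma$ to $\mathcal V^\sigma$ now satisfies $\tilde L^\sigma\ge H^\sigma\ge\gamma$.

The unit constant vector $\hat{\mathbf 1}$ has $|P\hat{\mathbf 1}|\le\sqrt\delta$ and $|(L^+-z+1)\hat{\mathbf 1}|\le\sqrt\delta$. So $L^+$ is within $C\sqrt\delta$ of $\tilde L^+\oplus(z-1)$ in norm, and $P\chi_0(L^+)P$ is within $C\sqrt\delta$ of $P\chi_0(\tilde L^+)P$. For large $B$ this error is at most $\varepsilon/20$. By (7), the matrices $X^\sigma=P\chi_0(L^\sigma)P+\frac\varepsilon5P$ satisfy
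$$\tfrac{\varepsilon}{20}P\le X^\sigma-P(\tilde L^\sigma)^{-1}P\le\tfrac{7\varepsilon}{20}P. \tag{17}$$

For free $a$, let $t_a=\max_\sigma X^\sigma_{aa}>0$. Since $\operatorname{tr}P(\tilde L^\sigma)^{-1}P\le\operatorname{tr}F^\sigma+1/\gamma$, equations (10), (11) and (17) give $\sum_at_a\le(f-\varepsilon/2)m$. Now redefine $t_a=\infty$ for crowded $a$. Then
$$\sum_a\min(t_a,2f)\le fm. \tag{18}$$

As $\chi_0$ has degree $R$, the matrix $X^\sigma$ is diagonal on the uncrowded half-edges. For $u\in\mathcal V^\sigma$, use
$$(u,\tilde L^\sigma u)\ge2(h,u)-(h,(\tilde L^\sigma)^{-1}h),$$
with $h_a=u_a/t_a$ on free half-edges and $h_a=0$ elsewhere. Together with (17) this gives
$$z|u|^2-\sigma(u,Ju)\ge\sum_{a\text{ free}}(\omega+1/t_a)\,u_a^2. \tag{19}$$

Order the free half-edges so that $t_1\ge\dots\ge t_m$, and pair $i\le m/2$ with $i'=m+1-i$. Each pair has $t_{i'}\le f$ or $t_i\le2f$, since otherwise the sum in (18) would be at least $2fi+f(m+1-2i)>fm$. Now $\omega+1/f=1/\omega$ and $\omega+1/(2f)=(\omega+1/\omega)/2\ge1$, so in either case
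$$(\omega+1/t_i)(\omega+1/t_{i'})\ge1.$$
The right side of (19) therefore dominates $2\sum_{i\le m/2}|u_iu_{i'}|$, and the completed pairing satisfies (4) with $z\le z_0+2\gamma$. Each of these last pairs contains an uncrowded half-edge, so no loop or double edge is created. This proves Theorem 1. ∎

As an illustration, let $p(1)=p(5)=\frac12$, so that $c=3$. Condition (2) holds with $q_{15}=\frac12$ and $d=3.3$. This gives $\lambda_*<0.920$, whereas large cubic graphs have $\lambda_*>0.942$.

For the Erdős–Rényi graph of mean degree 2 in Fig. 1 of [3], discarding isolated vertices leaves $c=2/(1-e^{-2})\approx2.313$. Condition (2) holds with $q_{13}=0.2$, $q_{14}=0.1$ and $d=2.35$. The same degrees thus admit a connected wiring with $\lambda_*<0.989$, although the spectrum of the random wiring extends to $\pm1$.

We do not claim that (2) is optimal. At large degree, however, the best possible gain can be identified by a separate argument.

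**Theorem 2.** *Fix $M$ and $K$. Let $k_1,\dots,k_M\in[c/K,Kc]$ be even integers, not necessarily distinct, with mean $c$. Let $\Lambda_N$ be the minimum of $\lambda_*$ over simple graphs with $M$ classes of $N/M$ vertices, those in class $i$ having degree $k_i$. Every limit point of $\Lambda_N$ as $N\to\infty$ equals*
$$\lambda_{\rm KM}(c)-2\big(\langle1/k\rangle-1/c\big)+O(c^{-3/2})$$
*for large $c$, with a constant depending only on $M$ and $K$.*

Put $s_i=c/k_i-1$. In the stationary distribution, $s$ has mean zero and variance $v=c\langle1/k\rangle-1$. The asserted value is $2/\sqrt c-2v/c+O(c^{-3/2})$.

For the *lower bound* we may assume that the graph is connected. We first check, in the spirit of [14], that the walk on its universal cover has norm at most $\lambda_*+o(1)$. A vector supported on boundedly many vertices has overlap $o(1)$ with the stationary mode, so its Rayleigh quotient is at most $\lambda_*+o(1)$. The same holds for vectors on subtrees of the cover of bounded diameter, by taking $\ell^2$ norms over fibres and applying Cauchy–Schwarz. For any non-negative finitely supported vector on the cover, cutting every $r$-th generation of edges at the best offset removes at most a fraction $1/r$ of the quadratic form and leaves such subtrees. Letting $N$ and then $r$ grow proves the claim.

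For $z$ above the norm on the cover, the Green functions of its branches give a positive solution of the cavity equations of [3],
$$\frac1{g_{i\to j}}+\sum_{l\in\partial i\setminus j}g_{l\to i}=zk_i.$$
Let $a_{ij}=1/(k_ik_j)$ and $r_j=\sum_{i\in\partial j}a_{ij}$. Multiply by $a_{ij}/k_i$ and sum over directed edges. The coefficients of $1/g_{i\to j}$ and $g_{i\to j}$ are $a_{ij}/k_i$ and $(r_j-a_{ij})/k_j$, so
$$z\sum_jr_j\ge2\sum_{i\to j}a_{ij}\sqrt{r_j-a_{ij}}\ge\big(2-O(1/c)\big)\sum_jr_j^{3/2}.$$
By Jensen's inequality, $z\ge(2-O(1/c))\sqrt{\bar r}$ with $\bar r=N^{-1}\sum_jr_j$. This is a weighted Alon–Boppana bound of the kind studied in [15].

Now $c\bar r$ is the edge average of $(1+s_i)(1+s_j)$, which is at least $1-\lambda_*v$. Either $\lambda_*>2/\sqrt c$, or $c\bar r\ge1-2v/\sqrt c$. In both cases
$$\lambda_*\ge2/\sqrt c-2v/c-O(c^{-3/2})-o(1).$$

For the *upper bound*, let $\theta=2/\sqrt c-C_0/c$ and consider the $M\times M$ matrix
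$$\frac{k_ik_j}{Mc}\Big(1-\theta\,\frac{s_is_j}v\Big),$$
omitting the second term if $v=0$. Its row sums are $k_i$, and its entries are positive and of order $c$, because $s_i^2/v\le MK$. The non-trivial eigenvalues of the associated walk lie in $\{0,-\theta\}$.

Round the off-diagonal entries symmetrically to even integers, and restore the row sums on the diagonal. This defines a multigraph with degrees $k_i$, whose transition matrix has changed by $O(1/c)$. For a suitable $C_0=C_0(M,K)$, its non-trivial eigenvalues have modulus at most $2/\sqrt c-2v/c$.

Root its universal cover, and apply $2u_iu_j\le y_ju_i^2+u_j^2/y_j$ whenever $j$ is a child of $i$. For any positive $y$, the norm on the cover is then at most
$$\max_i\Big[\frac1{k_iy_i}+\frac1{k_i}\sum_{j\in\partial i}y_j\Big].$$
Take $y_i=(1+s_i)/\big(\sqrt c\,(1+\theta s_i)\big)$. The two terms are $(1+\theta s_i)/\sqrt c$ and $(1-\theta s_i-\theta v+O(1/c))/\sqrt c$. Their sum is $2/\sqrt c-2v/c+O(c^{-3/2})$.

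Bordenave and Collins [8] proved the following for a uniformly random $n$-fold lift of a fixed, symmetrically weighted finite multigraph. The norm of its weighted adjacency matrix, on vectors summing to zero over every fibre, converges in probability to the norm on the universal cover. The lift is also simple with probability bounded away from zero, by the usual Poisson limit for the numbers of loops and double edges. Taking $n=N/M$ proves Theorem 2. ∎

To conclude, among distributions of positive degrees with finite mean above two, the Kesten–McKay edge limits the relaxation of an unbiased walk only in the regular case. Any heterogeneity that survives the thermodynamic limit permits strictly faster relaxation, once the wiring is suitably chosen. In the large-degree setting of Theorem 2, the best wiring relaxes like an optimal regular graph of degree $c+2v\sqrt c+O(1)$. We have not determined the exact optimum at fixed $c$, nor treated the weighted Kramers rates of [3].

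---

[1] L. Lovász, in *Combinatorics, Paul Erdős is Eighty*, Vol. 2 (1993).

[2] S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006).

[3] R. Kühn, *Spectra of random stochastic matrices and relaxation in complex systems*, arXiv:1410.7186.

[4] A. Nilli, Discrete Math. **91**, 207 (1991).

[5] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[6] J. Huang, T. McKenzie and H.-T. Yau, arXiv:2412.20263.

[7] OpenAI, *Deterministic nonbipartite Ramanujan graphs in every fixed degree*, preprint, github.com/openai/math (2026).

[8] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019).

[9] A. Dogon and G. Maor, arXiv:2611.09732.

[10] S. J. Young, *The weighted spectrum of the universal cover and an Alon–Boppana result for the normalized Laplacian*, J. Comb. **13**, 23 (2022).

[11] F. Chung, Electron. J. Combin. **23**(3), P3.4 (2016); Z. Jiang, arXiv:1710.06719.

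[12] J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, arXiv:1505.08010.

[14] Y. Greenberg, Ph.D. thesis, Hebrew University of Jerusalem (1995).

[15] N. Srivastava and L. Trevisan, arXiv:1707.06364.
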